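# Universal Subsampling for Gaussian Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling probabilities for mixture regression are tuned to one estimator, one loss and a known number of components. We show that a single, larger subsample can replace a whole class of subsampling methods at once. The model is a correctly specified Gaussian mixture regression with $n$ known, bounded covariate vectors in $\mathbb R^d$, at most $J$ components, bounded coefficients, and standard deviations in a known range. Weights may vanish and components may coincide. The competitors are all adaptive rules that inspect each record at most once and remember only the responses they keep.

Our method keeps a response with probability inversely proportional to its fitted density, and refits in about $\log_2 n$ steps. From its output, the output of each competitor can be simulated to within a small total variation error. If the competitors obey a prescribed allocation of $r$ expected draws among the covariates, a subsample of size $rJ^2d$ times a polylogarithmic factor suffices. If they allocate $r=n^\gamma$ draws freely, with $0<\gamma<1$, fixed $J\ge2$ and coefficient bound $\sqrt{\log n}$, then size $rn^{o(1)}$ suffices for every design if and only if $d=o(\log n)$. We also give an unweighted estimator that selects the number of components, and find the exact exponent at which a rare high-variance component becomes detectable from a subsample. The results concern statistical accuracy, not running time.

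**Keywords** *adaptive design; comparison of experiments; massive data; order selection; rare components*

## 1 Introduction

Mixtures of linear regressions describe populations made of unobserved groups, each with its own regression function. Large data sets can reveal groups that are small or nearly alike, but they also make fitting expensive, so the model is often fitted to a subsample.

Wang et al. (2018) chose subsampling probabilities to minimize the asymptotic variance of an inverse probability weighted estimator. Lee et al. (2023) developed this approach for Gaussian mixture regression with a given number of components and a nonsingular information matrix. They left two questions open: how to choose the number of components from the subsample, and how to gain efficiency by dropping the weights. For regular models and a given rule, Wang and Kim (2022) showed that the sampled conditional likelihood is the most efficient among conditionally unbiased estimating equations. Liu et al. (2023) studied covariate-based selection for mixture regression, and Lucic et al. (2018) built weighted subsets that approximate a Gaussian mixture likelihood. Rare outcomes and rare features have been treated when the rarity is observed (Wang, 2020; Dong et al., 2026). Limits on order estimation from complete data are studied by Gassiat and Naulet (2026).

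These results leave open which subsample to take when the number of groups is unknown, some groups are rare or nearly coincide, and several analyses will follow. We ask for a subsample from which every other subsample of a given budget can be simulated without knowing the parameter. This is dominance in the sense of Le Cam (1964). It implies that every estimator, test or confidence set based on any competing subsample can be matched under every bounded loss. For one linear regression and selection by covariates, the design of Kiefer and Wolfowitz (1960) plays this role. To our knowledge, no such result was available for response-dependent selection in mixtures.

In the setting of Section 2.1, we construct such a subsample. Its size exceeds the budget by a factor polynomial in $J$, $d$ and $\log n$ when the allocation among covariates is prescribed (Theorem 1). When the allocation is free, we give upper and lower bounds that locate the dimension at which universality becomes polynomially expensive (Theorems 2 and 3, Corollary 1). An unweighted fit selects the correct number of components whenever the best information available within the prescribed allocation exceeds a multiple of $Jd$ times a logarithm (Theorem 4). For a rare component, the gain over score-based probabilities can be a power of $n$ (Theorem 5).

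Several ingredients have precedents. Fithian and Hastie (2014) and Berberidis et al. (2016) keep poorly predicted responses. Shang et al. (2023) sample inversely to an estimated density in order to fill space. Axelrod et al. (2020) generate synthetic data that cannot be told from real data. The proofs use density floors in the manner of Jiang and Zhang (2009), standard likelihood ratio bounds (e.g., Wong and Shen, 1995), barycentric spanners (Awerbuch and Kleinberg, 2008), and the peeling argument of Varadarajan and Xiao (2012).

Section 2 gives the model, the algorithm and the general results. Section 3 works out the rare-component example, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Mixture Regression Models and a Universal Subsampling Strategy

### 2.1 Gaussian Mixture Regression and Samplers

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $\theta=(p_j,\beta_j,\sigma_j)_{j\le J}$, put

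$$f_i^\theta(y)=\sum_{j=1}^J p_j\,\phi_{\sigma_j}(y-x_i^{\mathrm T}\beta_j),\qquad i=1,\dots,n.$$

Write $J(\theta)$ for the number of distinct components with positive weight.

**Assumption 1.** The covariates $x_i\in\mathbb R^d$ are fixed and known, with $\|x_i\|\le1$. The responses $y_i$ are independent with densities $f_i^\theta$.

**Assumption 2.** The parameter lies in the set $\Theta$ defined by $p_j\ge0$, $\sum_jp_j=1$, $\|\beta_j\|\le M$ and $1\le\sigma_j\le\Gamma$. The bounds $J$, $M\ge1$ and $\Gamma$ are known. Also $n\ge10$ and $J,d,\Gamma\le n$.

The unit bounds on $\|x_i\|$ and $\sigma_j$ are choices of scale. No identifiability, separation or rank condition is imposed. We write $\ell=\log(nM)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A *sampler* visits records one at a time, each at most once. At a visit to record $i$ it uses a function $\pi:\mathbb R\to[0,1]$ and keeps $y_i$ with probability $\pi(y_i)$. The next record, the function $\pi$ and the decision to stop may depend on all covariates, a random seed, earlier decisions and the responses kept so far. The *transcript* consists of the seed, the visits, the decisions and the kept responses. The *load* of a visit at $\theta$ is $\int\pi f_i^\theta$, the conditional probability of keeping the record.

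We consider two kinds of budget.

- A sampler has *size* $r$ at $\theta$ if it almost surely keeps at most $r$ records.
- For $w\in[1/n,1]^n$, a sampler has *profile* $w$ at $\theta$ if almost surely its load at each record $i$ is at most $w_i$.

A profile limits the effort spent at each covariate but leaves the choice among responses free. For a profile we write $r=\sum_iw_i$.

**Definition.** A sampler $\mathcal U$ is *$\varepsilon$-universal* for a budget if the following holds for every sampler $\mathcal S$. There is a randomized function of the transcript of $\mathcal U$, not depending on $\theta$, whose law is within total variation distance $\varepsilon$ of the transcript of $\mathcal S$ at every $\theta$ where $\mathcal S$ meets the budget.

**Remark 1.** Samplers include Poisson sampling with probabilities fitted on a pilot sample, and rules that happen to be tuned to the true parameter. They also produce the with-replacement draws of Lee et al. (2023). Give record $i$ a Poisson number of copies with mean proportional to its score $s_i$, and keep it if it has a copy. Whenever at least $r$ copies appear, $r$ of them chosen at random are independent draws with probabilities $s_i/\sum_ks_k$. The normalizing sum, which cancels from their objective (4), is not in the transcript. In general, methods that report sums over discarded responses are outside our comparison.

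### 2.2 Estimation and Subsampling Strategy

#### 2.2.1 A Multi-step Algorithm

Rounding parameters to multiples of $1/(4n^4)$ gives a finite set $\Theta^\circ\subset\Theta$ with $\log|\Theta^\circ|\le CJd\ell$. Each $\theta\in\Theta$ has some $\theta^\circ\in\Theta^\circ$ with

$$J(\theta^\circ)\le J(\theta),\qquad \max_i\int|f_i^\theta-f_i^{\theta^\circ}|\le n^{-3}.\tag{1}$$

The algorithm takes a vector $v\in[1/n,1]^n$. Set

$$A=4J\Gamma\sqrt\ell,\qquad V=\log|\Theta^\circ|+4\log n,\qquad b=4A\sum_iv_i+V,$$

$$T=\lceil\log_2n\rceil,\qquad a_t=2^{t-T},\qquad \lambda_{it}=\min(1,v_i/a_t).$$

Record $i$ is *active* at step $t$ if $\lambda_{it}\le1/(2A)$. Once active, it stays active.

**Algorithm 1 (Subsampling and estimation).** Start with $\pi_{i0}\equiv1$. For $t=0,\dots,T$, do the following.

1. Visit each unvisited record independently with probability $a_t$, and keep it with probability $\pi_{it}(y_i)$. Let $S_t$ be the set kept at this step.
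2. For $\vartheta\in\Theta^\circ$, form the sampled conditional log-likelihood
$$\mathcal L_t(\vartheta)=\sum_{i\in S_t}\log\frac{f_i^\vartheta(y_i)}{\int\pi_{it}f_i^\vartheta}.$$
3. If $t<T$, put $\pi^\vartheta_{i,t+1}=\min\{\pi_{it},\,2\lambda_{it}/f_i^\vartheta\}$ for active records and $\pi^\vartheta_{i,t+1}\equiv1$ for the others. Let $\hat\theta_t$ maximize $\mathcal L_t$ subject to
$$\sum_{i\in S_t}\pi^\vartheta_{i,t+1}(y_i)/\pi_{it}(y_i)\le b,\tag{2}$$
taking any grid point if none is feasible. Set $\pi_{i,t+1}=\pi_{i,t+1}^{\hat\theta_t}$.
4. If $t=T$, return a minimizer $\hat\theta$ of $J(\vartheta)$ subject to $\mathcal L_T(\vartheta)\ge\max\mathcal L_T-V$.

Algorithm 1 is itself a sampler, and each fit uses only kept records. Constraint (2) ensures that the next step is affordable. The simulations of competitors use the following completed data set.

**Algorithm 2 (Completion).** Suppose record $i$ was visited at step $t+1$ and was active at step $t$. Put $g_i=f_i^{\hat\theta_t}$ and $E_i=\{y:g_i(y)>\lambda_{it}\}$. If the record was kept and $y_i\notin E_i$, set $\tilde y_i=y_i$. Otherwise impute $\tilde y_i$ by an independent draw from $g_i$ conditioned on $E_i$. Every other record was kept, and for it we set $\tilde y_i=y_i$.

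#### 2.2.2 Universality and Its Cost

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** Let $w$ be a profile and $0<\varepsilon<1$. Take $v_i=\min(1,Kw_i)$ with $K=CJd\ell^{7/2}/\varepsilon^2$ for a sufficiently large $C$. Then Algorithm 1 is $\varepsilon$-universal for profile $w$. At every $\theta$, with probability at least $1-n^{-2}$, the number of records it keeps is at most

$$C\,\Gamma J^2d\,\ell^5\,r/\varepsilon^2.$$

The bound does not involve the mixing weights, the distances between components or the design, and it involves $M$ only through $\ell$. The next result removes the profile.

**Theorem 2.** Let $r\ge1$ and $0<\varepsilon<1$. There is a choice of $v$, not depending on $\theta$ or the responses, with the following properties. At every $\theta$, with probability at least $1-n^{-2}$, the number of records kept by Algorithm 1 is at most

$$\Gamma J^2\ell^7\Big\{C\Big(1+\frac{M^2+\ell}{d}\Big)\Big\}^{3d}\,\frac r{\varepsilon^2}.$$

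For every $\theta$ and every sampler of size $r$ at $\theta$, the transcripts on $(y_i)$ and on $(\tilde y_i)$ are within total variation distance $\varepsilon$. In particular, Algorithm 1 is $\varepsilon$-universal for size $r$.

For fixed $J,d,M,\Gamma$ and $\varepsilon$, the cost is polylogarithmic in $n$. In both theorems, if a competitor exceeds its budget with probability $\delta$, the proof gives simulation error at most $\varepsilon+\delta$.

An unbounded cost is unavoidable for both kinds of budget.

**Theorem 3.** There are absolute constants $c$ and $C_1$ for which the following holds. Let $r\ge C_1$ be an integer, and suppose $L=\log(n/r)\ge C_1$, $J\ge2$ and $M\ge\sqrt L$.

(a) Let $d=1$, $x_i=1$ and $\Gamma\ge\sqrt2$. Every sampler that is $1/4$-universal for the profile $w_i=r/n$ has expected size at least $cr\sqrt L$ at some $\theta$.

(b) Let $d\ge3$ and $q=\min(d-2,\lfloor L/C_1\rfloor)$. There is a design on which every sampler that is $1/4$-universal for size $r$ has expected size at least $cr(L/q)^{q/4}$ at some $\theta$.

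**Corollary 1.** Fix $J\ge2$, $\Gamma\ge1$, $0<\gamma<1$ and $0<\varepsilon\le1/4$. Let $M=\sqrt{\log n}$ and $r=\lceil n^\gamma\rceil$. Samplers that are $\varepsilon$-universal for size $r$ and have expected size $rn^{o(1)}$, uniformly over parameters and designs, exist if and only if $d=o(\log n)$.

#### 2.2.3 Estimation and the Number of Components

Define

$$I_w(\theta,\vartheta)=\sum_{i=1}^n\ \sup\Big\{\int\pi\Big(\sqrt{f_i^\theta}-\sqrt{f_i^\vartheta}\Big)^2:\ 0\le\pi\le1,\ \int\pi\,(f_i^\theta+f_i^\vartheta)\le2w_i\Big\}.$$

This is the information available to a rule designed for the single purpose of telling $\theta$ from $\vartheta$.

**Theorem 4.** Let $w$ be a profile.

(a) If a sampler has profile $w$ at both $\theta$ and $\vartheta$, its two transcript laws are within total variation distance $\{2I_w(\theta,\vartheta)\}^{1/2}$.

(b) Run Algorithm 1 with $v_i=\min(1,\ell^{5/2}w_i)$. At every $\theta$, with probability at least $1-n^{-2}$, it keeps at most $CJ(\Gamma\ell^4r+d\ell^2)$ records, and

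$$J(\hat\theta)\le J(\theta),\qquad I_w(\theta,\hat\theta)\le CJd\ell.$$

Let $I^*$ be the infimum of $I_w(\theta,\vartheta)$ over $\vartheta$ with fewer components than $\theta$. If $I^*>CJd\ell$, then $\hat\theta$ has the correct number of components with probability at least $1-n^{-2}$. If $I^*$ is small, no sampler with profile $w$ can be reliable both at $\theta$ and at a nearby smaller model. In part (b), the factor multiplying $r$ does not involve $d$.

## 3 Example: A Rare Component

Fix $d,M,\Gamma$, take $J=2$, and allow any design. Let $\theta_0$ be a single regression with coefficient $\beta$ and unit variance. Let $\theta_n$ give weight $n^{-\kappa}$ to a second component with the same $\beta$ and a fixed standard deviation $\sigma\in(1,\Gamma]$. For fixed $\kappa>0$ and $0<\gamma<1$, put

$$\alpha=\frac{\sigma^2}{\sigma^2-1},\qquad \kappa^*=\max\Big\{\frac1\alpha,\ \frac\gamma2+\frac{1-\gamma}\alpha\Big\}.$$

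**Theorem 5.** As $n\to\infty$, the following hold.

(a) If $\kappa<\kappa^*$, the procedure of Theorem 4(b) with $w_i=n^{\gamma-1}$ keeps at most $n^{\gamma+o(1)}$ records and finds the correct number of components. This holds with probability tending to one under both $\theta_0$ and $\theta_n$.

(b) If $\kappa>\kappa^*$, then for any samplers of expected size at most $n^{\gamma+o(1)}$ at $\theta_0$, the total variation distance between the transcripts under $\theta_0$ and $\theta_n$ tends to zero.

(c) Let $\sigma^2<3/2$, and let $s_i(y)$ be the norm of the score of record $i$ at $\theta_n$. For Poisson sampling with probabilities $\min\{1,n^\gamma s_i(y)/\sum_k\mathbb E_{\theta_n}s_k\}$, that distance already tends to zero when $\kappa>\gamma/2$.

The procedure in (a) does not know $\beta$, $\sigma$ or $\kappa$. The rule in (c) is the Poisson form of the probabilities (7) of Lee et al. (2023), evaluated at the true parameter.

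The full-data boundary is $\max(1/\alpha,1/2)$ (Cai et al., 2011). Thus subsampling loses nothing in the exponent when $\sigma^2\ge2$. For $\sigma^2=4/3$ and $\gamma=1/2$, the boundary weight is $n^{-3/8}$, whereas no analysis of the score-based subsample reaches below $n^{-1/4}$.

## 4 Conclusion

In Gaussian mixture regression, keeping responses in inverse proportion to their fitted density replaces the separate optimization of response-dependent probabilities for each task, at the cost stated in Theorem 1. The allocation among covariates can also be made universal, and Corollary 1 identifies the dimensions in which this is cheap.

Several questions remain. The powers of $\ell$ and $J$ are not optimized, and Theorem 4 leaves a factor of order $Jd\ell$ between its necessary and sufficient conditions. Algorithm 1 calls for global optimization, and we do not show that EM can replace it. The results also assume a correctly specified model.

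## Supplementary Material: Proofs

### S.1 Preliminary Lemmas

**Lemma 1.** (a) For $\sigma\ge1$, real $z$ and complex $\zeta$ with $|\zeta|\le\ell^{-1/2}$,

$$|\phi_\sigma(z+\zeta)|+1/n\le C\{\phi_\sigma(z)+1/n\}.$$

(b) For $\theta\in\Theta$ and $\lambda\ge1/n$, we have $\int\min(f_i^\theta,\lambda)\le A\lambda$.

*Proof.* With $u=|z|/\sigma$, we have $|\phi_\sigma(z+\zeta)|\le\phi_\sigma(z)\exp(u|\zeta|+|\zeta|^2/2)$. If $u\le4\sqrt\ell$, the exponential is bounded. Otherwise the product is at most $\exp(-u^2/4+1/2)\le1/n$. This proves (a).

For (b), use $\min(f_i^\theta,\lambda)\le\sum_j\min\{\phi_{\sigma_j}(\cdot-x_i^{\mathrm T}\beta_j),\lambda\}$. Splitting each integral at $\sqrt{2\ell}$ standard deviations bounds it by $2\Gamma\sqrt{2\ell}\,\lambda+e^{-\ell}\le4\Gamma\sqrt\ell\,\lambda$. ∎

The next lemma turns an integrated error into a uniform relative error. Put

$$e(f,g;\lambda)=\sup_y\frac{|f(y)-g(y)|}{f(y)+g(y)+\lambda}.$$

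**Lemma 2.** Let $f,g$ be normal mixture densities whose component standard deviations are at least one. Let $\lambda\in[1/n,1]$, $\nu>0$, and

$$\eta=\int\frac{(\sqrt f-\sqrt{\nu g})^2}{f+\lambda}.$$

Then $(\sqrt\nu-1)^2\le2\eta$ and $e(f,g;\lambda)^2\le C\ell^{3/2}\eta+n^{-2}$.

*Proof.* The first claim follows from $f+\lambda\le2$ and the triangle inequality in $L^2$. Since $e\le1$, we may assume $\eta\le1/8$. Then $\nu\le9/4$ and $|\nu-1|\le4\sqrt\eta$.

Fix $y_0$, and put

$$F=f(y_0)+g(y_0)+\lambda,\qquad u(s)=F^{-1}(f-\nu g)\big(y_0+s/(4\sqrt\ell)\big).$$

By Lemma 1(a), $|u|\le C$ on the complex disc $|s|\le4$. At the real points with $|s|\le1$, the same lemma gives $f+\nu g+\lambda\le CF$. At these points,

$$(f-\nu g)^2\le2(f+\nu g)(\sqrt f-\sqrt{\nu g})^2\le CF^2\,\frac{(\sqrt f-\sqrt{\nu g})^2}{f+\lambda}.$$

Hence $\int_{-1}^1u^2\le C\sqrt\ell\,\eta$.

Let $P$ be the Taylor polynomial of $u$ of degree $k\ge1$. Then $P(0)=u(0)$ and $|u-P|\le C4^{-k}$ on $[-1,1]$. The orthonormal Legendre polynomials have absolute value at most one at the origin, so $P(0)^2\le(k+1)\int_{-1}^1P^2$. Therefore

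$$u(0)^2\le Ck(\sqrt\ell\,\eta+16^{-k}).$$

Take $k$ to be a large multiple of $\lceil\ell\rceil$, and use $|f-g|(y_0)/F\le|u(0)|+|\nu-1|$. ∎

The *outcome* of a visit is the response if it is kept, and a blank otherwise.

**Lemma 3.** Let $f,g$ be positive densities with $\int|f-g|\le1/2$, and let $\rho=\int\pi f$. Put $\pi^+=\pi$ if $\rho\le1/4$, and $\pi^+\equiv1$ otherwise, so that $\int\pi^+f\le4\rho$. The Kullback–Leibler divergence of the outcome under $f$ from the outcome under $g$ is at most

$$2\int\pi^+(f-g)^2/g.$$

In particular, if $|f/g-1|\le u\le1/2$, it is at most $16u^2\rho$.

*Proof.* The divergence is at most the chi-squared divergence

$$\int\pi\frac{(f-g)^2}g+\frac{\{\int\pi(f-g)\}^2}{1-\int\pi g}.$$

If $\rho\le1/4$, then $\int\pi g\le1/2$, and Cauchy–Schwarz bounds the second term by the first. If $\rho>1/4$, data processing bounds the divergence by $\int(f-g)^2/g$. The last claim follows from $(f-g)^2/g\le2u^2f$. ∎

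By the chain rule, the divergence between two transcripts is the expected sum of the divergences of the visits. We pass to total variation by Pinsker's inequality.

Finally, let $Z$ be a sum of independent $[0,1]$ variables with mean $m$. The bounds $\mathbb Ee^Z\le e^{2m}$ and $\mathbb Ee^{-Z}\le e^{-m/2}$ give

$$\mathbb P(Z>2m+V)\le e^{-V},\qquad\mathbb P(m>2Z+2V)\le e^{-V}.\tag{3}$$

### S.2 Analysis of Algorithms 1 and 2

By (1), replacing $\theta$ with $\theta^\circ$ changes the law of the data by at most $n^{-2}/2$ in total variation. In this subsection we therefore take $\theta\in\Theta^\circ$ and write $f_i=f_i^\theta$. Let $U_t$ be the set of records unvisited at the start of step $t$.

Each exceptional event below has probability at most $|\Theta^\circ|e^{-V}=n^{-4}$ after a union bound over the grid. We use at most $7(T+1)$ such events, so their total probability is at most $n^{-2}/2$. We work outside them.

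**Size.** Given the earlier steps, the left side of (2) is a sum of independent $[0,1]$ variables with mean

$$m_t(\vartheta)=a_t\sum_{i\in U_t}\int\pi_{i,t+1}^\vartheta f_i.$$

At $\vartheta=\theta$, each integral is at most $2A\lambda_{it}$. For active records this is Lemma 1(b), and for the others $2A\lambda_{it}>1$. Thus $m_t(\theta)\le2A\sum_iv_i$, and $\theta$ is feasible by (3).

The second part of (3), applied to all grid points, gives $m_t(\hat\theta_t)\le2b+2V\le4b$. The conditional mean of $|S_{t+1}|$ is then at most $8b$, so $|S_{t+1}|\le17b$. The same bound holds for $S_0$, whose mean size is at most one. Hence

$$\sum_t|S_t|\le17(T+1)b.\tag{4}$$

**Likelihood.** Fix $t$ and $\vartheta$, and put $\nu_i=\int\pi_{it}f_i\big/\int\pi_{it}f_i^\vartheta$. Given the earlier steps, the increment $\mathcal L_t(\vartheta)-\mathcal L_t(\theta)$ is a sum of independent terms $Z_i$, $i\in U_t$. Here $Z_i=\log(\nu_if_i^\vartheta/f_i)(y_i)$ if $i\in S_t$, and $Z_i=0$ otherwise. Direct integration gives

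$$\mathbb Ee^{Z_i}=1,\qquad\mathbb Ee^{Z_i/2}=1-\frac{a_t}2\int\pi_{it}\Big(\sqrt{f_i}-\sqrt{\nu_if_i^\vartheta}\Big)^2.$$

By Markov's inequality, the first identity gives $\max\mathcal L_T\le\mathcal L_T(\theta)+V$. Hence $J(\hat\theta)\le J(\theta)$. The second shows that every grid point with $\mathcal L_t(\vartheta)\ge\mathcal L_t(\theta)-V$ satisfies

$$a_t\sum_{i\in U_t}\int\pi_{it}\Big(\sqrt{f_i}-\sqrt{\nu_if_i^\vartheta}\Big)^2\le3V.\tag{5}$$

This applies to $\hat\theta_t$ for $t<T$, because $\theta$ is feasible. It also applies to $\hat\theta$ at $t=T$.

**Relative accuracy.** Write $e_{it}(\vartheta)=e(f_i,f_i^\vartheta;\lambda_{it})$ and $e_{it}=e_{it}(\hat\theta_t)$. Call record $i$ *sound at $t$* if $e_{is}\le1/20$ for every $s<t$ at which it is active. Note that

$$e(f,g;\lambda)\le1/20\quad\Longrightarrow\quad g\le1.2\max(f,\lambda),\quad f\le1.2\max(g,\lambda).\tag{6}$$

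Since $\lambda_{is}\ge\lambda_{it}$ for $s<t$, a record that is sound at $t$ has $\pi_{it}\ge\lambda_{it}/(f_i+\lambda_{it})$. Let $\eta_{it}$ be the quantity of Lemma 2 for $f_i$, the density fitted at step $t$, $\lambda_{it}$ and $\nu_i$. Then (5) gives

$$\sum_{i\in U_t\text{ sound at }t}a_t\lambda_{it}\eta_{it}\le3V.\tag{7}$$

By Lemma 2, for $t<T$ and $Q=C\ell^{3/2}V\ge V$,

$$\sum_{i\in U_t\text{ sound at }t}a_t\lambda_{it}e_{it}^2\le Q.\tag{8}$$

Active records have $a_t\lambda_{it}=v_i<1$. Charging each unsound record to the first step at which it fails, we obtain, for $t\le T$,

$$\sum_{i\in U_t\text{ not sound at }t}v_i\le400\,TQ.\tag{9}$$

Records belong to $U_t$ independently, each with probability at least $\prod_{k\ge1}(1-2^{-k})>1/4$. For fixed numbers $u_i\in[0,1]$, (3) therefore gives

$$\sum_{i=1}^nu_i\le8\sum_{i\in U_t}u_i+8V\tag{10}$$

except with probability $e^{-V}$. We use (10) for two families indexed by the grid, in S.4 and S.6.

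**Completed responses.** Let $i$ be visited at step $t+1$ and active at $t$. By Lemma 1(b), $\int_{E_i}g_i\ge1/2$, so Algorithm 2 is well defined.

Suppose also that $i$ is sound at $t+1$. Off $E_i$, (6) gives $f_i\le1.2\lambda_{it}$. A second use of (6) gives $f_i^{\hat\theta_s}\le2\lambda_{is}$ there, for every active $s\le t$. Thus $\pi_{i,t+1}=1$ off $E_i$.

Given steps $0,\dots,t$, the density $\tilde f_i$ of $\tilde y_i$ therefore equals $f_i$ off $E_i$, and equals $g_i\int_{E_i}f_i\big/\int_{E_i}g_i$ on $E_i$. On $E_i$ we have $|f_i/g_i-1|\le4e_{it}\le1/5$. Hence

$$|f_i/\tilde f_i-1|\le10e_{it}\le1/2\quad\text{everywhere}.\tag{11}$$

### S.3 Proof of Theorem 1

The size bound follows from (4) and $\sum_iv_i\le Kr$. If $K\ge n$, every record is kept and the simulation is exact. So assume $K<n$, which implies $1/n\le\varepsilon/2$.

To simulate $\mathcal S$, run it on $(\tilde y_i)$ with one change. If it visits an imputed record with a function $\pi$ such that $\int_{E_i}\pi g_i>3w_i$, return a blank. This procedure does not involve $\theta$.

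For the analysis, stop $\mathcal S$ before any visit whose load at $\theta$ exceeds $w_i$. The stopped and unstopped laws agree on transcripts without such a visit. The error for $\mathcal S$ is therefore at most the error for its stopped version plus the probability of a violation on real data.

Now replace $\theta$ by $\theta^\circ$. This costs at most $n^{-2}$, and all loads of the stopped sampler are then at most $2w_i$.

Let $P_t$ be the transcript law when the records of steps $0,\dots,t$ are served by the simulation and all later records have their real responses. Then $P_0$ is the real law and $P_T$ is the simulated law.

To compare $P_t$ and $P_{t+1}$, condition on the step of every record and on all responses, decisions and imputations of steps $0,\dots,t$. The remaining records are conditionally independent under both laws, and only those of step $t+1$ are treated differently. This holds whatever order $\mathcal S$ uses. There are three cases for a record of step $t+1$.

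- If it is inactive at $t$, it is served exactly.
- If it is active at $t$ and sound at $t+1$, then $\int_{E_i}\pi g_i\le\frac54\cdot2w_i$, so no blank is forced. By (11) and Lemma 3, its visit has divergence at most $Cw_ie_{it}^2$.
- If it is not sound at $t+1$, it is kept with probability at most $2w_i$ on real data and at most $2w_i+6w_i$ in the simulation. The two outcomes are within total variation distance $8w_i$.

Change the sound records first and the unsound records second. The conditional distance between $P_t$ and $P_{t+1}$ is at most

$$C\Big(\sum_{\text{active, sound}}w_ie_{it}^2\Big)^{1/2}+8\sum_{\text{unsound}}w_i,$$

where both sums run over records of step $t+1$. All records in these sums have $w_i=v_i/K$. Given steps $0,\dots,t$, each record of $U_{t+1}$ enters step $t+1$ with probability $a_{t+1}$. Jensen's inequality, (8) and (9) now give

$$\mathrm{TV}(P_t,P_{t+1})\le C(a_{t+1}Q/K)^{1/2}+Ca_{t+1}TQ/K+n^{-2}/2.$$

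Summing over $t$ and adding the rounding cost gives at most $C(Q/K)^{1/2}+CTQ/K+1/n$. Since $TQ\le CJd\ell^{7/2}$, this is at most $\varepsilon$. ∎

### S.4 Proof of Theorem 2

**Choice of $v$.** Put $W=M^2+\ell$. Partition the unit ball into at most $(1+2W/d)^d$ cells of diameter at most $2d/W$. Within a cell, each $x^{\mathrm T}\beta_j$ varies by at most $2Md/W\le d/\sqrt\ell$. Applying Lemma 1(a) $d$ times gives

$$f_{i'}^\vartheta+\lambda\le C^d(f_i^\vartheta+\lambda)\tag{12}$$

for records $i,i'$ in one cell, all $\vartheta\in\Theta$ and all $\lambda\ge1/n$.

Let $k=\lceil12W\rceil+d$ and $D=\binom{k+d}d$. Then $D\le\{C(1+W/d)\}^d$ and $D\le2^{k+d}$. Represent each record by its vector of $D$ monomials of degree at most $k$.

Any finite family of such vectors contains at most $D$ members that generate all the others with coefficients in $[-1,1]$. Indeed, choose a basis of their span with maximal volume and apply Cramer's rule. In each cell, remove such a set as layer 1, repeat on the remainder to obtain layer 2, and so on. Give records in layer $m$ the value $v_i=\min(1,K/m)$, where $K\ge1$ is chosen below. Then

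$$\sum_iv_i\le(1+2W/d)^dDK(1+\log n).\tag{13}$$

**From average error to maximal error.** For real $y$, the entire function $s\mapsto\phi_\sigma(y-s)$ is bounded by $e^{8M^2}$ on $|s|\le4M$. Its Taylor polynomial of degree $k$ thus has error at most $e^{8M^2}4^{-k}$ on $[-M,M]$. Our choice of $k$ gives $2(D+1)e^{8M^2}4^{-k}\le n^{-2}$.

Let $i$ lie in layer $m$, and let $B$ be any layer $m'\le m$ of the same cell. The spanning property gives, at every $y$,

$$|f_i-f_i^\vartheta|\le\sum_{i'\in B}|f_{i'}-f_{i'}^\vartheta|+n^{-2}.$$

Suppose $i$ is active at $t$ and $m/2\le m'\le m$. Then every $i'\in B$ has $\lambda_{i't}\in[\lambda_{it},2\lambda_{it}]$ and $a_t\lambda_{i't}\ge K/m$. Divide the last display by $f_i+f_i^\vartheta+\lambda_{it}$, and use (12) and Cauchy–Schwarz:

$$e_{it}(\vartheta)^2\le C^dD\sum_{i'\in B}e_{i't}(\vartheta)^2+2n^{-2}.$$

Averaging over these layers, of which there are at least $m/2$, gives

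$$e_{it}(\vartheta)^2\le\frac{C^dD}K\sum_{i'=1}^na_t\lambda_{i't}e_{i't}(\vartheta)^2+2n^{-2}.\tag{14}$$

Take $K=C_2^dDQT^2r/\varepsilon^2$ with $C_2$ a large absolute constant. The size bound follows from (4) and (13). As before, we may assume $K<n$.

All records are sound at step 0. Suppose all are sound at $t<T$. Apply (10) with $u_i=a_t\lambda_{it}e_{it}(\vartheta)^2$, for all grid points. Together with (8), this bounds the sum in (14) at $\vartheta=\hat\theta_t$ by $16Q$. Hence every active record satisfies

$$e_{it}^2\le c_0\varepsilon^2/(T^2r),\tag{15}$$

where $c_0$ can be made as small as we wish by increasing $C_2$. All records are then sound at $t+1$. By induction, (15) holds at every step $t<T$.

**Simulation.** Stop $\mathcal S$ once it has kept more than $r$ records, and use the laws $P_t$ of S.3 without forced blanks. Under $P_t$, the conditional expected sum of the loads on step $t+1$ is at most $r+1$. By (11), (15) and Lemma 3,

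$$\mathrm{TV}(P_t,P_{t+1})\le C\sqrt{c_0}\,\varepsilon/T+n^{-2}/2.$$

Summing over $t$ and adding the rounding cost gives at most $\varepsilon$. ∎

### S.5 Proofs of Theorem 3 and Corollary 1

In each part we construct a parameter $\theta_0$, alternatives $\theta_h$, and samplers $\mathcal S_h$ that keep records independently. The number kept has mean $r/4$ under $\theta_0$. Under $\theta_h$, this mean is multiplied by a factor in $[1+50r^{-1/2},2]$.

By Chebyshev's inequality, comparing the count with $r/4+6.25\sqrt r$ gives a test whose two error probabilities sum to less than $0.03$. Stopping $\mathcal S_h$ at $r$ records does not change this test. A $1/4$-universal sampler $\mathcal U$ must therefore have transcript laws at distance at least $0.47$ under $\theta_0$ and $\theta_h$. By Pinsker's inequality, the divergence $\mathrm{KL}_h$ of the first law from the second satisfies

$$\mathrm{KL}_h>0.4\quad\text{for every }h.\tag{16}$$

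Let $R$ be the expected size of $\mathcal U$ at $\theta_0$.

**Part (a).** Let $f_0$ be the $N(0,2)$ density. For each integer $h\in[\sqrt L/2,\sqrt L]$, mix in $N(h/2,1)$ with weight $p_h=100(2r)^{-1/2}e^{-h^2/8}$. The resulting density satisfies

$$f_h(y)/f_0(y)=1-p_h+100r^{-1/2}e^{-(y-h)^2/4}.$$

For large $C_1$, the interval $[h,h+1]$ has $f_0$-probability at least $r/n$. Let $\mathcal S_h$ keep responses in this interval with the constant probability that makes each load $r/(4n)$ at $\theta_0$. It has the required properties, and it meets the profile at $\theta_0$ and $\theta_h$.

For every $y$, we have $\sum_h(f_0-f_h)^2/f_h\le Cf_0/r$. Lemma 3 gives $\sum_h\mathrm{KL}_h\le CR/r$. With (16), this yields $R\ge cr\sqrt L$.

**Part (b).** Put $\Delta=\sqrt{q/L}/4$ and $m=\lceil(L/q)^{q/4}\rceil\le e^{L/2}$. By a volume argument, the unit ball of $\mathbb R^q$ contains $m$ points at mutual distance at least $2\sqrt\Delta$. Lift them to unit vectors $u_h\in\mathbb R^{q+1}\subseteq\mathbb R^{d-1}$, and set $z_h=(1,u_h)/\sqrt2$. Then $\|z_h\|=1$ and $0\le z_h^{\mathrm T}z_{h'}\le1-\Delta$ for $h\ne h'$. Divide the records into $m$ groups of sizes $n_0=\lfloor n/m\rfloor$ or $n_0+1$, and give group $h$ the covariate $z_h$.

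Let $\bar\Phi$ be the standard normal upper tail, and define $\tau$ by $n_0\bar\Phi(\tau)=r/4$. For large $C_1$, we have $L/2\le\tau^2\le3L$. Put

$$\mu=\tau/4,\qquad\Lambda_s(y)=e^{sy-s^2/2},\qquad p=100r^{-1/2}/\Lambda_\mu(\tau).$$

Under $\theta_0$ all responses are $N(0,1)$. The alternative $\theta_h$ mixes in a unit-variance component with coefficient $\mu z_h$ and weight $p$. Let $\mathcal S_h$ visit $n_0$ records of group $h$ and keep responses above $\tau$. It has the required properties, because for large $\tau$

$$2\le\Lambda_\mu(\tau)\le\bar\Phi(\tau-\mu)/\bar\Phi(\tau)\le2\Lambda_\mu(\tau).$$

Let $R_{h'}$ be the expected number of records that $\mathcal U$ keeps in group $h'$ under $\theta_0$. Under $\theta_h$, the second component has mean $s=\mu z_h^{\mathrm T}z_{h'}\in[0,\mu]$ in that group. The term $(f-g)^2/g$ in Lemma 3 is then at most $2p^2\max(1,\Lambda_s)^2\phi_1$.

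Split the integral in Lemma 3 at $\tau'=\tau+\omega/\tau$, where $\omega\ge0$. We have

$$1\le\Lambda_s(\tau')^2\le e^{\omega/2}\Lambda_s(\tau)^2,\qquad\int_{\tau'}^\infty\Lambda_s^2\phi_1\le\frac{\Lambda_s(\tau')^2\phi_1(\tau')}{\tau'-2s}\le Ce^{-\omega/2}\Lambda_s(\tau)^2\bar\Phi(\tau).$$

So group $h'$ contributes to $\mathrm{KL}_h$ at most

$$C\,\frac{\Lambda_s(\tau)^2}{\Lambda_\mu(\tau)^2}\Big(e^{\omega/2}\frac{R_{h'}}r+e^{-\omega/2}\Big).\tag{17}$$

Suppose $R<cmr$ with $c\le1$, and choose $h$ with $R_h<cr$. For $h'=h$, take $\omega$ to be a large constant and then $c$ small. This makes (17) at most $0.2$.

For $h'\ne h$, the ratio in (17) is at most $e^{-3\Delta\tau^2/8}$. With $\omega=0$, these groups together contribute at most $Cm\exp(-3\sqrt{qL}/64)$. Since $\log m\le1+(q/4)\log(L/q)$ and $L/q\ge C_1$, this is at most $0.1$ for large $C_1$. Thus $\mathrm{KL}_h\le0.3$, which contradicts (16). ∎

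**Corollary 1.** Here $M^2+\ell=O(\log n)$. If $d=o(\log n)$, the bound of Theorem 2 is $rn^{o(1)}$, and its exceptional event adds at most $1/n$ to the expected size. Otherwise $d/\log n$ is bounded away from zero along a subsequence. Along it, $q$ is at least a fixed multiple of $\log n$. Hence $(L/q)^{q/4}\ge C_1^{q/4}$ is at least a fixed positive power of $n$. ∎

### S.6 Proof of Theorem 4

Write $I_i$ for the $i$th term of $I_w$, so that $I_i\le2w_i$.

**Part (a).** The two transcript laws are mutually absolutely continuous, so both load bounds hold almost surely under each. At a visit with loads $\rho$ and $\rho'$, one minus the Hellinger affinity of the outcomes equals

$$\tfrac12\int\pi\Big(\sqrt{f_i^\theta}-\sqrt{f_i^\vartheta}\Big)^2+\tfrac12\big(\sqrt{1-\rho}-\sqrt{1-\rho'}\big)^2.$$

If $w_i\le1/2$, the second term is at most $\frac12(\sqrt\rho-\sqrt{\rho'})^2$, which is at most the first term. The total is then at most $I_i$. If $w_i>1/2$, the function $\pi\equiv1/2$ is admissible in $I_i$, and data processing gives the same bound.

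Each record is visited at most once. Backward induction over the visits therefore shows that the transcripts have affinity at least $1-I_w$. Their total variation distance is then at most $\sqrt{2I_w}$.

**Part (b).** The size bound is (4), and $J(\hat\theta)\le J(\theta)$ follows from S.2 and (1).

First let $\theta\in\Theta^\circ$. At step $T$ we have $a_T=1$ and $\lambda_{iT}=v_i$. Write $g=f_i^{\hat\theta}$ and $\eta=\eta_{iT}$, and let $\pi$ be admissible in $I_i$. Lemma 2 gives

$$\int_{f_i\le v_i}\pi(\sqrt{f_i}-\sqrt g)^2\le4v_i\eta+2(\sqrt{\nu_i}-1)^2\int\pi g\le12v_i\eta.$$

The set $\{f_i>v_i\}$ is empty unless $v_i=\ell^{5/2}w_i$. On this set, $(\sqrt{f_i}-\sqrt g)^2\le4e(f_i,g;v_i)^2(f_i+g)$. By Lemma 2, its contribution is at most $Cv_i\eta+8n^{-2}$.

By (7), the sound records of $U_T$ thus contribute at most $CV$ to $I_w(\theta,\hat\theta)$. By (9), the unsound ones contribute at most $800TQ/\ell^{5/2}\le CV$. Applying (10) with $u_i=I_i(\theta,\vartheta)/2$, for all grid points, gives $I_w(\theta,\hat\theta)\le CV$.

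For general $\theta$, if $\pi$ is admissible for $(\theta,\hat\theta)$, then $\pi/2$ is admissible for $(\theta^\circ,\hat\theta)$. Hence $I_w(\theta,\hat\theta)\le4I_w(\theta^\circ,\hat\theta)+2n^{-2}$. ∎

### S.7 Proof of Theorem 5

Constants here may depend on the fixed quantities of Section 3. Write $z=y-x_i^{\mathrm T}\beta$, $p=n^{-\kappa}$ and

$$\Lambda(z)=\phi_\sigma(z)/\phi_1(z)=\sigma^{-1}e^{z^2/(2\alpha)}.$$

Under $\theta_n$, the density of $z$ is $f=(1-p)\phi_1(1+\xi)$ with $\xi=p\Lambda/(1-p)$.

**Part (a).** Choose $s\in(0,\alpha\kappa)$ with

$$\psi=\min(\gamma,1-s)+2s/\alpha-2\kappa>0.$$

If $\kappa<1/\alpha$, any $s$ close enough to $\alpha\kappa$ works. Otherwise take $s=1-\gamma$.

Let $\tau=\sqrt{2s\log n}$. Uniformly for $z\in[\tau,\tau+1/\tau]$, we have $\xi(z)\asymp n^{s/\alpha-\kappa}\to0$ and $\xi(z-1)/\xi(z)\to0$. The third difference of $\log f$ at $z-3,z-2,z-1,z$ is therefore $\{1+o(1)\}\xi(z)$. For any normal density $g$, the third difference of $\log g$ is zero. So at one of the four points $|\log(f/g)|\ge\xi(z)/9$, and there

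$$(\sqrt f-\sqrt g)^2\ge c\,\xi(z)^2(f+g).$$

Take $\pi=\min\{1,w_i/(f+g)\}$ on the four intervals traced by these points, and $\pi=0$ elsewhere. This function is admissible for large $n$. On the intervals, $\pi(f+g)\ge c\min(n^{\gamma-1},n^{-s})$. Summing over records gives $I_w(\theta_n,\vartheta)\ge cn^\psi/\tau$ for every one-component $\vartheta$. Theorem 4(b) now gives the claim under $\theta_n$. Under $\theta_0$, it gives $J(\hat\theta)=1$ directly.

**Part (b).** Since $\Lambda\ge1/\sigma$, for every $u\in[1,2]$ we have

$$\frac{(\phi_1-f)^2}f\le C\,\frac{p^2\Lambda^2}{1+p\Lambda}\,\phi_1\le C(p\Lambda)^u\phi_1.\tag{18}$$

If $\alpha\le2$, choose $u\in[1,\alpha)$ with $u\kappa>1$. Lemma 3 bounds the divergence between the transcripts by $Cnp^u\int\Lambda^u\phi_1$, which tends to zero.

If $\alpha>2$, take $u=2$ and split at $|z|=\tau$, where $e^{-\tau^2/2}=n^{\gamma-1}$. The divergence is at most

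$$n^{\gamma+o(1)}p^2\Lambda(\tau)^2+Cnp^2\int_{|z|>\tau}\Lambda^2\phi_1\le n^{\gamma+2(1-\gamma)/\alpha-2\kappa+o(1)}\to0.$$

**Part (c).** Differentiating the log-density gives $s_i\le C(1+z^2+\Lambda)\le C\Lambda$. The score coordinate for the mixing weight gives $\mathbb E_{\theta_n}s_i\ge\int|\phi_1-\phi_\sigma|>0$. Hence the sampling function is at most $Cn^{\gamma-1}\Lambda$, and its load at $\theta_0$ tends to zero. By Lemma 3 and (18), the divergence is at most $Cn^\gamma p^2\int\Lambda^3\phi_1$. The integral is finite because $\alpha>3$, so the bound tends to zero when $\kappa>\gamma/2$. ∎
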